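\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{mathrsfs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\E{{\mathbb E}\,}
\newcommand\R{{\mathbb R}}
\newcommand\F{{\mathcal F}}
\newcommand\Z{{\mathcal Z}}
\newcommand\Q{{\mathcal Q}}
\newcommand\Reg{{\mathscr R}}
\newcommand\jp{\mathbf{p}}
\newcommand\eps{\varepsilon}

\begin{document}

\title{An Elementary View of Optimal Regret through Regret Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abernethy, Agarwal, Bartlett and Rakhlin identified the minimax regret of online convex optimization with the largest expected regret that a stochastic process can force on a player who knows its law. We give a short proof of this identity under their original assumptions. After rounding the adversary's moves to a finite set, we average the Bayes strategies for a sequence of distributions produced by regret matching. Pythagoras' theorem shows that the average is nearly minimax. The proof uses no minimax, separation or fixed-point theorem, no measurable selection, and no topology on strategies or distributions.
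\end{abstract}

\section{Introduction}

A learner who predicts a sequence may face data drawn from a known law, or data chosen by an opponent. The first problem is solved one round at a time, by minimizing the conditional expected loss. The second is a game whose value is a long alternation of infima and suprema. The main theorem of Abernethy, Agarwal, Bartlett and Rakhlin \cite[Theorem~1]{AABR} says that, for convex losses, the worst law is exactly as hard as the opponent. This identity later became the starting point for the theory of sequential complexities \cite{RST}.

We know of two earlier routes to such identities. The original one \cite{AABR}, adapted in \cite{RST}, works backwards through the game and applies a minimax theorem \cite[Theorem~7.1]{CBL} in each round. The history-dependent distributions that result must then be assembled into one joint law, which calls for a measurable choice or a reduction to finite supports.

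The second route applies a minimax theorem once, to whole strategies. It has been used for expert advice \cite{GPS}, convex bandits \cite{BDKP}, partial monitoring \cite{LS} and logarithmic loss \cite[Lemma~5]{JPR}. Its adaptation to the setting of \cite{AABR} is the simplest earlier proof we know. Besides the bookkeeping of Lemma~\ref{lem:strategies} below, it needs three things: a compact topology on the strategies, an infinite-dimensional minimax theorem such as Sion's, and a measurability argument for laws that are not finitely supported. Lattimore and Szepesv\'ari \cite{LS} discuss the last point, and state their theorem for finitely supported laws.

In this paper, a single finite cover replaces both the topology and the measurability argument, and the one-line estimate \eqref{eq:pythagoras} replaces the minimax theorem. Removing that citation matters, because already the one-round case of the identity implies von Neumann's theorem (Proposition~\ref{prop:vn}).

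The ingredients are known, and only their arrangement into a direct proof is offered as new. The recursion and its norm bound are those of regret matching$^+$, from Tammelin, Burch, Johanson and Bowling \cite{TBJB}, which descends from Blackwell \cite{Blackwell} and Hart and Mas-Colell \cite{HM}. Freund and Schapire \cite{FS} obtained duality by playing a no-regret rule against best responses, and the minimax theorem in \cite{CBL} is proved in that way too. Uniform approximation by finite games goes back to Wald \cite{Wald}; Lattimore \cite{Lattimore} combines discretization with a minimax theorem for convex bandits.

We keep the setting of \cite{AABR}. The Player's set $\F$ is convex and compact, and the Adversary's set $\Z$ is compact; compact spaces are taken to be nonempty and Hausdorff. The loss $\ell:\Z\times\F\to\R$ is continuous and convex in its second argument, and $|\ell|\le B$. We write $z_1^t$ for $(z_1,\ldots,z_t)$, and $\jp$ for the joint distribution of a random sequence $Z_1^T$.

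\begin{center}
\framebox[.95\columnwidth][l]{
\begin{minipage}{.9\columnwidth}
{\bf The Game}\\[1mm]
In each of $T$ rounds, the Player announces $f_t\in\F$ and the Adversary then reveals $z_t\in\Z$. At the end, the Player pays the regret
$\sum_{t=1}^T\ell(z_t,f_t)-\inf_{f\in\F}\sum_{t=1}^T\ell(z_t,f)$.
\end{minipage}}
\end{center}

\section{Applying Pythagoras' theorem}
\label{sec:proof}

The two quantities to be compared are the \emph{minimax regret}
\begin{equation}\label{eq:value}
\Reg_T=\inf_{f_1\in\F}\sup_{z_1\in\Z}\cdots\inf_{f_T\in\F}\sup_{z_T\in\Z}
\left(\sum_{t=1}^T\ell(z_t,f_t)-\inf_{f\in\F}\sum_{t=1}^T\ell(z_t,f)\right)
\end{equation}
and the \emph{$\jp$-regret}
\begin{equation}\label{eq:pregret}
\Reg_T(\jp)=\E\left[\sum_{t=1}^T\inf_{f_t\in\F}\E\!\left[\ell(Z_t,f_t)\mid Z_1^{t-1}\right]
-\inf_{f\in\F}\sum_{t=1}^T\ell(Z_t,f)\right].
\end{equation}
The Appendix records the routine check that \eqref{eq:pregret} is well defined.

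\begin{theorem}[\cite{AABR}]\label{thm:main}
In the setting above, $\Reg_T=\sup_{\jp}\Reg_T(\jp)$, with $\jp$ ranging over all joint distributions on $\Z^T$.
\end{theorem}

We shall show that both sides equal
\[
c:=\sup\{\Reg_T(\jp):\ \jp\text{ is finitely supported}\}.
\]
A \emph{strategy} $s$ is a sequence of arbitrary maps $s_t:\Z^{t-1}\to\F$, $t=1,\ldots,T$. It is \emph{simple} if each $s_t$ is measurable and takes finitely many values. Its regret on the sequence $x=z_1^T$ is
\[
R(s,x)=\sum_{t=1}^T\ell\bigl(z_t,s_t(z_1^{t-1})\bigr)-\inf_{f\in\F}\sum_{t=1}^T\ell(z_t,f).
\]
Strategies can be averaged pointwise, and $R(s,x)$ is convex in $s$.

Two lemmas are needed. The first restates the definitions in terms of strategies.

\begin{lemma}\label{lem:strategies}\leavevmode
\begin{enumerate}
\item[(a)] $\Reg_T=\inf_s\sup_x R(s,x)$.
\item[(b)] If $\jp$ is finitely supported or $s$ is simple, then $\Reg_T(\jp)\le\E R(s,Z_1^T)$.
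\item[(c)] Every finitely supported $\jp$ has a \emph{Bayes strategy}, that is, one giving equality in (b).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every bounded function $g$ satisfies $\sup_y\inf_f g(y,f)=\inf_\sigma\sup_y g(y,\sigma(y))$, where $\sigma$ ranges over all maps, because $\sigma(y)$ can be chosen nearly optimal for each $y$. Apply this in \eqref{eq:value} with $y=z_1^{t-1}$ and $f=f_t$, for $t=2,\ldots,T$ in turn.

(b) In either case, finitely many of the events $\{s_t(Z_1^{t-1})=f\}$ have total probability one, and they are determined by $Z_1^{t-1}$. On such an event, the conditional expected loss of $s$ in round $t$ is $\E[\ell(Z_t,f)\mid Z_1^{t-1}]$, which is at least the $t$-th infimum in \eqref{eq:pregret}. Take expectations and sum over $t$.

(c) After each history of positive probability, play a minimizer of the conditional expected loss, which is a continuous function on the compact set $\F$. Play arbitrarily elsewhere.
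\end{proof}

The second lemma turns Bayes strategies, which do well on average, into one strategy that does well on every sequence in a given finite set.

\begin{lemma}\label{lem:average}
For every nonempty finite $X\subseteq\Z^T$ and every $\eps>0$, some strategy $b$ satisfies $R(b,x)\le c+\eps$ for all $x\in X$.
\end{lemma}

\begin{proof}
We define nonnegative vectors $w_k$ in the Euclidean space $\R^X$, starting from $w_0=0$. Let $\jp^k$ be the distribution on $X$ proportional to $w_{k-1}$, or any distribution on $X$ if $w_{k-1}=0$. Let $b^k$ be a Bayes strategy for $\jp^k$, and set
\[
v_k(x)=R(b^k,x)-\Reg_T(\jp^k),\qquad w_k(x)=\max\{w_{k-1}(x)+v_k(x),\,0\}.
\]
Since $b^k$ is Bayes, $v_k$ has mean zero under $\jp^k$, so it is orthogonal to $w_{k-1}$. With $K=4TB\sqrt{|X|}$, this gives
\begin{equation}\label{eq:pythagoras}
\|w_k\|^2\le\|w_{k-1}+v_k\|^2=\|w_{k-1}\|^2+\|v_k\|^2\le\|w_{k-1}\|^2+K^2 .
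\end{equation}
Hence $\sum_{k=1}^n v_k(x)\le w_n(x)\le K\sqrt n$ for each $x\in X$. By convexity, the average $b=\frac1n\sum_{k=1}^n b^k$ satisfies
\[
R(b,x)\le\frac1n\sum_{k=1}^n\bigl(\Reg_T(\jp^k)+v_k(x)\bigr)\le c+\frac{K}{\sqrt n},
\]
and it suffices to take $n$ large.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Clearly $\sup_\jp\Reg_T(\jp)\ge c$, and Lemma~\ref{lem:strategies}(a,b) gives $\Reg_T\ge c$.

For the reverse inequalities, fix $\eps>0$. Each $a\in\Z$ lies in the set
\[
U_a=\{z\in\Z:\ |\ell(z,f)-\ell(a,f)|<\eps\text{ for all }f\in\F\},
\]
which is open because its complement is the projection of a compact subset of $\Z\times\F$. Choose a finite ordered set $A\subseteq\Z$ such that the sets $U_a$, $a\in A$, cover $\Z$. Let $\bar z$ be the first $a\in A$ with $z\in U_a$.

Take $b$ from Lemma~\ref{lem:average} with $X=A^T$, and run it on the rounded history:
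\[
s_t(z_1,\ldots,z_{t-1})=b_t(\bar z_1,\ldots,\bar z_{t-1}).
\]
The strategy $s$ is simple. It makes the same moves against $x=z_1^T$ as $b$ makes against $\bar x=(\bar z_1,\ldots,\bar z_T)$. Rounding changes the total loss of these moves, and that of each fixed $f$, by at most $T\eps$. Therefore
\[
R(s,x)\le R(b,\bar x)+2T\eps\le c+(2T+1)\eps\qquad\text{for all }x\in\Z^T.
\]
By Lemma~\ref{lem:strategies}(a), the right side bounds $\Reg_T$. By Lemma~\ref{lem:strategies}(b), it also bounds $\Reg_T(\jp)$ for every joint distribution $\jp$. Let $\eps\to0$.
\end{proof}

One can picture the construction as $n$ rehearsals of the entire game. After each rehearsal, the Adversary shifts weight towards the sequences on which the latest Bayes strategy did worse than its mean. In the real game, the Player uses the average of the rehearsed moves. The procedure is explicit but not efficient, since it keeps $|A|^T$ weights.

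\section{Two Consequences}

\subsection{Randomized Players}

It is remarked in \cite{AABR} that convexity can be dropped when the Player randomizes. The same proof covers this case. Each $f_t$ enters the regret through a single additive term, so randomizing amounts to playing in the set $\Q$ of distributions on $\F$, with the affine loss $\ell(z,q)=\int\ell(z,f)\,dq(f)$.

By the finite nets described in the Appendix, each $\ell(\cdot,q)$ is a uniform limit of convex combinations of the functions $\ell(\cdot,f)$. Passing from $\F$ to $\Q$ therefore changes none of the infima in \eqref{eq:pregret}. Section~\ref{sec:proof} used compactness of $\F$ only to obtain the Bayes strategies and the rounding map, and those obtained for $\F$ also serve for $\Q$. Thus the randomized game has value $\sup_\jp\Reg_T(\jp)$ whenever $\F$ and $\Z$ are compact and $\ell$ is continuous.

\subsection{Recovering von Neumann's Theorem}

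The next statement explains why we have not counted a minimax theorem as a free ingredient. Its proof is in the Appendix.

\begin{proposition}\label{prop:vn}
The case of Theorem~\ref{thm:main} with $T=1$ and finite $\Z$ implies that every real $m\times d$ matrix $M$ satisfies
\[
\min_{g\in\Delta_d}\max_{p\in\Delta_m}p^{\top}Mg=\max_{p\in\Delta_m}\min_{g\in\Delta_d}p^{\top}Mg,
\]
where $\Delta_k$ is the probability simplex in $\R^k$.
\end{proposition}

Any self-contained proof of Theorem~\ref{thm:main} is therefore, up to a few lines, also a proof of von Neumann's theorem. Here that work is done by \eqref{eq:pythagoras}, once for all $T$ rounds.

\section*{Appendix}

\paragraph{The $\jp$-regret is well defined.}
Exchange the roles of $\Z$ and $\F$ in the construction of the sets $U_a$. For each $\eps>0$, this gives a measurable rounding of $\F$ to a finite set that moves each function $\ell(\cdot,f)$ by at most $\eps$ in the supremum norm. Hence there is a countable $D\subseteq\F$ whose loss functions are uniformly dense among those of $\F$.

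When the conditional expectations in \eqref{eq:pregret} are computed from conditional distributions, as in \cite{AABR}, every infimum in \eqref{eq:pregret} equals the infimum over $D$, and so is measurable. If $\Z$ is not metrizable and conditional distributions are unavailable, the infimum over $D$ still makes sense and is the essential infimum over $\F$. Under either reading, the $t$-th infimum is almost surely at most $\E[\ell(Z_t,f)\mid Z_1^{t-1}]$ for each fixed $f\in\F$. This is the property used in Lemma~\ref{lem:strategies}(b).

\begin{proof}[Proof of Proposition~\ref{prop:vn}]
Call the right side $v$. Only the inequality ``$\le$'' needs an argument. After an affine rescaling, and repeating a row if necessary, we may assume that the entries of $M$ lie in $[0,1]$ and that $m\ge2$. For $C>0$, take $\Z=\{1,\ldots,m\}$ and $\F=\Delta_{d+m}$. Write points of $\F$ as $f=(g,h)\in\R^d\times\R^m$, and let
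\[
\ell(i,f)=(Mg)_i+C\sum_{j\ne i}h_j .
\]
Then $\min_f\ell(i,f)=0$ for each $i$, attained at $h_i=1$. Theorem~\ref{thm:main} with $T=1$ gives
\[
\min_{f\in\F}\max_i\ell(i,f)=\sup_{p\in\Delta_m}\min_{f\in\F}\sum_i p_i\,\ell(i,f)\le v\le1,
\]
where the first inequality comes from restricting to $h=0$. A minimizer $(g,h)$ of the left side thus has $(Mg)_i\le v$ for all $i$ and $h_j\le1/C$ for all $j$. Moving the mass of $h$ to the first coordinate of $g$ produces $g'\in\Delta_d$ with $\max_i(Mg')_i\le v+m/C$. Let $C\to\infty$.
\end{proof}

\end{document}
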